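# Query complexity of split feasibility and right Bregman fixed point problems in real Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the split feasibility problem together with the fixed point problem of a right Bregman strongly nonexpansive mapping in a $p$-uniformly convex and uniformly smooth real Banach space. Assuming that the unit ball contains a solution, we estimate the number of evaluations needed to find a point with small residuals. We bound this number from above and below in terms of the packing numbers of a seminorm that measures the non-additivity of the duality mapping. The logarithms of the two quantities are polynomially related after a change of accuracy, and the lower bound covers randomized methods. In infinite dimensions, the number is finite for every accuracy if and only if $p=2$ and the parallelogram law holds asymptotically along weakly null sequences. Examples show that it can be polynomial or exponential in the dimension, and that it can be finite yet grow arbitrarily fast as the tolerance decreases.

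**Keywords** Split feasibility problem · Right Bregman strongly nonexpansive mapping · Duality mapping · Query complexity · Metric entropy

**Mathematics Subject Classification** 47H09 · 47J25 · 46B20 · 68Q17

## 1 Introduction

Throughout, $p\ge2$, and $X$, $X_2$ are real Banach spaces that are $p$-uniformly convex and uniformly smooth. Given closed convex sets $C\subset X$, $Q\subset X_2$, a bounded linear operator $F:X\to X_2$ and a mapping $S:X\to X$, we seek a point of
$$\Gamma:=C\cap F^{-1}(Q)\cap Fix(S).\tag{1.1}$$
We write $h(x)=\|x\|^p/p$, $J=\nabla h$ and
$$\Delta_p(x,y)=h(y)-h(x)-\langle Jx,y-x\rangle,\qquad f(x)=\tfrac1p\operatorname{dist}(Fx,Q)^p .$$
The Bregman projection onto $C$ is denoted by $\Pi_C$, and the closed unit ball of $X$ by $B$.

For $S=I$, (1.1) is the split feasibility problem of Censor and Elfving [4]. Byrne's CQ algorithm [3] was carried over to Banach spaces by Schöpfer, Schuster and Louis [17], and Shehu, Vuong and Cholamjiak [18] gave a self-adaptive inertial version. For a Bregman strongly nonexpansive $S$, Ugwunnadi, Abass, Aphane and Oyewole [19] studied the scheme
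$$\begin{cases}
u_n=J^{-1}[Jx_n+\theta_n(Jx_n-Jx_{n-1})],\\
y_n=\Pi_CJ^{-1}\Big[Ju_n-\rho_n\frac{f^{p-1}(u_n)}{\|\nabla f(u_n)\|^p}\nabla f(u_n)\Big],\\
x_{n+1}=\Pi_CJ^{-1}[\alpha_nJv+\beta_nJy_n+\gamma_nJSy_n],
\end{cases}\tag{1.2}$$
where $\alpha_n+\beta_n+\gamma_n=1$. Their Theorem 3.1 asserts strong convergence to a point of $\Gamma$.

Since $\Delta_p$ is not symmetric, there are two conditions that one can impose at a fixed point $z$:
$$\text{left: }\ \Delta_p(Sx,z)\le\Delta_p(x,z),\qquad\text{right: }\ \Delta_p(z,Sx)\le\Delta_p(z,x).\tag{1.3}$$
The definition printed in [19] is the right-hand one. The proof there uses the left-hand one, which was presumably intended. For the right class, (1.2) can stall away from $\Gamma$ (Example 4.1).

The right class is well established. It goes back to Ibaraki and Takahashi [9], and Martín-Márquez, Reich and Sabach [13, 14] developed its theory. It contains, for instance, the linear projections of norm one onto lines. This suggests the following.

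**Question.** In which spaces, and at what cost, can any method using the same evaluations as (1.2) approximately solve (1.1) for the right class?

The answer is expressed through the set and the seminorm
$$\mathcal D=\{J(x+y)-Jx-Jy:\ x,y\in B\},\qquad \nu(u)=\sup_{d\in\mathcal D}|\langle d,u\rangle| .\tag{1.4}$$

**Remark 1.1.** Our contributions are as follows.

(i) Theorem 3.1 bounds the number of evaluations in both directions by the packing numbers of $(B,\nu)$. The estimates are dimension-free. They are polynomial on the logarithmic scale and involve a change of accuracy.

(ii) Corollary 3.2 identifies the infinite-dimensional spaces in which this number is finite for every accuracy. For the left class it is finite in all our spaces (Remark 3.3).

(iii) The lower bounds hold for randomized methods with unlimited computation, even when $F=0$ and $S$ is an exact right Bregman projection. They concern guaranteed numbers of evaluations, and do not exclude convergence without a rate.

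Known lower bounds for fixed point computation, such as [16, 21], treat a single mapping that is nonexpansive in norm. Here the difficulty comes from combining a convex constraint on $x$ with a convex constraint on $Jx$. To the best of our knowledge, the two-sided estimate and the classification are new.

Several ingredients are borrowed. We use a resisting oracle in the manner of Nemirovsky and Yudin [15], minimum-norm cutting steps in the manner of Haugazeau [7], and a density increment argument of the kind common in combinatorics. Lemma 2.4 is a quantitative form of the identity in the Brezis–Lieb lemma [2] and in property $(m_p)$ of Kalton and Werner [11]. The spaces in Corollary 3.2 are closely related to those of Henson and Raynaud [8], who studied sums of the type used in Example 4.4.

## 2 Preliminaries

We use the following standard facts; see [12, 20]. There are $c_p,\pi_p\in(0,1]$ such that the modulus of convexity satisfies $\delta_X(\varepsilon)\ge c_p\varepsilon^p$ and
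$$\pi_p\|x-y\|^p\le\Delta_p(x,y)\le\langle Jx-Jy,x-y\rangle.\tag{2.1}$$
The mapping $J$ is an odd homeomorphism of $X$ onto $X^*$, positively homogeneous of degree $p-1$, with $\|Jx\|=\|x\|^{p-1}$. Its inverse is the gradient of the conjugate function $h^*$. For $y\in C$,
$$y=\Pi_Cx\iff\langle Jx-Jy,z-y\rangle\le0\quad\forall z\in C.\tag{2.2}$$

The *data* of $X$ are $p,c_p,\pi_p$ and a majorant $\bar\rho(\tau)=o(\tau)$ of its modulus of smoothness. They determine a positive lower bound for $\delta_{X^*}$, and a nondecreasing modulus of continuity $\omega$ for $J$ on $4B$ with $\omega(0+)=0$. Both are of power type when $\bar\rho$ is.

A *gauge* is a nondecreasing function $\varphi:(0,\frac12]\to(0,\frac12]$ with $\varphi(\varepsilon)\le\varepsilon$ that depends only on the data. All gauges below are built from these moduli by finitely many inversions, compositions, products and minima. They can therefore be taken of the form $\varepsilon^K$ when $\bar\rho$ is of power type.

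Let $E$ be $X$ or $X^*$, and let $b$ be the point of least norm in a closed convex subset $A$ of the unit ball of $E$. There is a gauge $\sigma_E$ such that
$$y\in A,\quad\|y-b\|\ge\delta\quad\Longrightarrow\quad\|y\|\ge\|b\|+\sigma_E(\delta).\tag{2.3}$$
Indeed, $\|y\|\ge\delta/2$ and $\|b\|\le\|(y+b)/2\|\le(1-\delta_E(\delta))\|y\|$. We take $\sigma_X(\delta)=c_p\delta^{p+1}/2$.

An *asymptotic fixed point* of $S$ is the weak limit of a sequence with $\|x_n-Sx_n\|\to0$. We call $S$ *right Bregman strongly nonexpansive* if such points exist and each of them, say $z$, has two properties:

- the right inequality in (1.3) holds for all $x$;
- for bounded $\{x_n\}$, $\Delta_p(z,x_n)-\Delta_p(z,Sx_n)\to0$ implies $\Delta_p(Sx_n,x_n)\to0$.

This is the definition printed in [19].

**Lemma 2.1** (cf. [13]). *Let $D$ be a nonempty closed convex subset of a finite-dimensional subspace of $X^*$. For each $x\in X$ there is a unique $y=:S_Dx$ such that*
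$$Jy\in D,\qquad\langle\xi-Jy,x-y\rangle\le0\quad\forall\xi\in D.\tag{2.4}$$
*The mapping $S_D$ is right Bregman strongly nonexpansive, and $Fix(S_D)=J^{-1}D$.*

*Proof.* Condition (2.4) says that $Jy$ minimizes the strictly convex coercive function $h^*-\langle\cdot,x\rangle$ on $D$. Hence $S_D$ is well defined and retracts $X$ onto $J^{-1}D$. This set is boundedly compact, so it contains every asymptotic fixed point. For $Jz\in D$,
$$\Delta_p(z,x)-\Delta_p(z,y)-\Delta_p(y,x)=\langle Jy-Jz,x-y\rangle\ge0,$$
which gives both required properties. ∎

**The query model.** An *instance* is a problem (1.1) with $\|F\|\le1$, $\Gamma\cap B\ne\emptyset$ and $S$ right Bregman strongly nonexpansive. A *query* at $x\in X$ returns $\Pi_Cx$, $Sx$, $f(x)$ and $\nabla f(x)$. We call $x$ an *$\varepsilon$-solution* if
$$\max\{\|x-\Pi_Cx\|,\ \operatorname{dist}(Fx,Q),\ \|x-Sx\|\}\le\varepsilon .$$
A method knows $X$, $p$ and $\varepsilon$, chooses its queries adaptively, and succeeds when it queries an $\varepsilon$-solution. We define three quantities, each of which may be infinite:

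- $N(\varepsilon)$ is the least number of queries within which a deterministic method succeeds on every instance.
- $R(\varepsilon)$ is the corresponding number for randomized methods that succeed with probability at least $\frac12$ on every instance.
- $M(\varepsilon)$ is the supremum of the sizes of subsets of $B$ whose pairwise $\nu$-distances exceed $\varepsilon$.

All three are nonincreasing, and $1\le R\le N$. We put $L(\varepsilon)=\log(16R(\varepsilon))$, so that $\log L(\varepsilon)>1$.

All random vectors below are defined on finite probability spaces without null points. A random vector $W$ is *$(\delta,t)$-null* if
$$\mathbb P\{\langle w,W\rangle>\delta\}\le e^{-t}\quad\text{for every linear functional $w$ with }\|w\|\le1 .$$
Conditioning such a vector on an event of probability at least $e^{-s}$ leaves it $(\delta,t-s)$-null. A signed sum of at most $k$ such vectors is $(k\delta,t-\log k)$-null.

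The next lemma replaces the extraction of a weakly convergent subsequence.

**Lemma 2.2.** *Let $W$ be a random vector in the unit ball of $E\in\{X,X^*\}$, and let $\delta\in(0,\frac12]$, $t>0$. There are an event $A$ with $\mathbb P(A)\ge e^{-t/\sigma_E(\delta)}$ and a point $b\in\operatorname{conv}W(A)$ such that, conditionally on $A$, the vector $W-b$ is $(\delta,t)$-null.*

*Proof.* Write $\sigma=\sigma_E(\delta)$. For a nonempty event $A$, let $b(A)$ be the point of least norm in $\operatorname{conv}W(A)$. Choose $A$ to maximize
$$\|b(A)\|+(\sigma/t)\log\mathbb P(A).$$
Comparison with the whole space shows that the maximum is nonnegative. Hence $\log\mathbb P(A)\ge-t/\sigma$.

Let $\|w\|\le1$, and suppose that $A'=A\cap\{\langle w,W-b(A)\rangle>\delta\}$ is nonempty. Then $\|b(A')-b(A)\|>\delta$, so $\|b(A')\|\ge\|b(A)\|+\sigma$ by (2.3). Maximality gives $\mathbb P(A')\le e^{-t}\mathbb P(A)$. ∎

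**Lemma 2.3.** *Let $a\in B$, $b\in X^*$ and $\delta\in(0,\frac12]$ satisfy $\|Ja-b\|>\delta+\omega(3\delta)$. Let $Z$ be a random vector in $B$ such that $Z-a$ and $JZ-b$ are $(\delta,t)$-null. Then $R(\delta)\ge e^t/4$.*

*Proof.* Let $E\subset X^*$ be the span of the values of $JZ-b$, with unit ball $B_E$. Put $C_*=a+\delta B$ and $D_*=b+\delta B_E$. To each value $z$ of $Z$ we attach the problem with $F=0$, $Q=X_2$,
$$C_z=\overline{\operatorname{conv}}(C_*\cup\{z\}),\qquad D_z=\operatorname{conv}(D_*\cup\{Jz\}),\qquad S=S_{D_z}.$$
It is an instance, since $z$ solves it. Call $\Pi_{C_*}x$ and $S_{D_*}x$ the *reference answers* at $x$.

Fix $x$, and put $y=\Pi_{C_*}x$ and $w=Jx-Jy$. By (2.2), $\langle w,y\rangle=\langle w,a\rangle+\delta\|w\|$. Hence $\Pi_{C_z}x=y$ unless $\langle w,z-a\rangle>\delta\|w\|$.

Likewise, with $u=x-S_{D_*}x$, (2.4) gives $S_{D_z}x=S_{D_*}x$ unless $\langle Jz-b,u\rangle>\delta\|u|_E\|$. For $z=Z$, each of the two exceptions has probability at most $e^{-t}$. For the second one, extend $u|_E$ by the Hahn–Banach theorem.

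A point that receives both reference answers is not a $\delta$-solution. Otherwise $\|S_{D_*}x-a\|\le3\delta$, and then $\|Ja-b\|\le\omega(3\delta)+\delta$.

Now fix the random choices of a method that makes at most $n$ queries, and run it on the reference answers. The resulting query points do not depend on $Z$. The method can succeed on the instance attached to $Z$ only if an exception occurs at one of these points, which has probability at most $2ne^{-t}$. Averaging over its random choices gives $2R(\delta)e^{-t}\ge\frac12$. ∎

We write
$$G(x,y)=h(x+y)-h(x)-h(y),\qquad P(x,y)=G(x,y)+G(x,-y),$$
$$T(x,y,u)=G(x+y,u)-G(x,u)-G(y,u).$$
Thus $P$ is the defect of $h$ in the parallelogram law. Expanding both sides, as in the argument of Jordan and von Neumann [10], gives
$$2T(x,y,u)=P(x+y,u)+P(x+u,y)-P(x,y-u)-2P(y,u).\tag{2.5}$$
We also have
$$G(x,u)-\langle Jx,u\rangle=\int_0^1\langle J(x+su)-Jx-J(su),u\rangle\,ds,$$
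and therefore
$$|G(x,u)-\langle Jx,u\rangle|\le2^{p-1}\nu(u)\qquad(x,u\in2B).\tag{2.6}$$

**Lemma 2.4.** *There is a gauge $\psi$ with the following property. Let $\eta\in(0,\frac12]$, $\delta=\psi(\eta)$ and $\Lambda=L(\delta)/\delta$. If $\varrho\ge1$, $\|x\|\le\varrho$ and $Y$ is a $(\delta,t)$-null random vector in $X$, then*
$$\mathbb P\{\|Y\|\le\varrho,\ |G(x,Y)|>\eta\varrho^p\}\le e^{\Lambda-t}.$$

*Proof.* Put $\eta'=2^{-p-1}\eta$. Choose $\delta'\le\eta'$, as a gauge of $\eta$, so that $\delta'+\omega(3\delta')<\eta'$. Let
$$\sigma=\sigma_{X^*}(\delta'),\qquad\psi(\eta)=\delta'\sigma/4,\qquad\Lambda'=2L(\delta')/\sigma.$$
We may assume that $\Lambda<\infty$. Note that $\Lambda\ge2\Lambda'/\delta'\ge\Lambda'+2/\eta'$.

Divide $x$ and $Y$ by $2\varrho$. Then $\|x\|\le\frac12$, the vector $Y$ is $(\delta',t)$-null, and the event in question becomes
$$\mathcal E=\{\|Y\|\le\tfrac12,\ |G(x,Y)|>2\eta'\}.$$
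For $s\in[0,1]$ and either sign, we claim that
$$\mathbb P\{\|Y\|\le\tfrac12,\ \pm\langle J(sx+Y)-J(sx),x\rangle\ge\eta'\}\le e^{\Lambda'-t}.\tag{2.7}$$

Suppose not. Condition on this event and apply Lemma 2.2 to $J(sx+Y)$ with parameters $(\delta',L(\delta'))$. We obtain a subevent $A$ with $\mathbb P(A)\ge e^{\Lambda'/2-t}$ and a point $b$. Since $b$ is a convex combination of values of $J(sx+Y)$ on $A$, we have $\|b-J(sx)\|\ge\eta'$. Conditionally on $A$, both $Y$ and $J(sx+Y)-b$ are $(\delta',L(\delta'))$-null. Lemma 2.3 with $a=sx$ then gives $R(\delta')\ge4R(\delta')$, which is impossible. This proves (2.7).

Finally,
$$G(x,Y)=\int_0^1\langle J(sx+Y)-J(sx),x\rangle\,ds.$$
On $\mathcal E$ the integrand is bounded by $1$ in absolute value, so its absolute value is at least $\eta'$ on a set of measure at least $\eta'$. By Fubini's theorem and (2.7), $\eta'\,\mathbb P(\mathcal E)\le2e^{\Lambda'-t}$. The lemma follows. ∎

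## 3 Main result

**Theorem 3.1.** *Let $X$ be a $p$-uniformly convex and uniformly smooth real Banach space, of finite or infinite dimension. There are a gauge $\varphi$ and a constant $\kappa=\kappa(p)$ such that the following hold for $0<\varepsilon\le\frac12$.*

*(i) $N(\varepsilon)\le M(\varphi(\varepsilon))/\varphi(\varepsilon)$.*

*(ii) If $R(\varphi(\varepsilon))<\infty$, then*
$$\log\big(16R(\delta)\big)\ \ge\ \delta\,\big(\log M(\varepsilon)\big)^{1/\kappa},\qquad\text{where }\ \delta=\varphi\!\left(\frac{\varepsilon}{\log\log\big(16R(\varphi(\varepsilon))\big)}\right).$$

*If the modulus of smoothness is of power type, one can take $\varphi(\varepsilon)=\varepsilon^K$, with $K$ depending only on the data.*

Both assertions remain true when $\varphi$ is decreased, so we may find a gauge for each separately.

*Proof of (i).* Put $\gamma=\pi_p(\varepsilon/2)^p$. Suppose that $x\in B$ is queried and is not an $\varepsilon$-solution. We first show that the answer provides an inequality of one of the forms
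$$\langle w,z-x\rangle\ge\gamma\quad(\|w\|\le1),\qquad\quad\langle Jz-Jx,u\rangle\ge\gamma\quad(\|u\|\le1),\tag{3.1}$$
valid for all $z\in\Gamma$.

- Suppose that $y=\Pi_Cx$ and $d=\|x-y\|>\varepsilon$. By (2.1) and (2.2), $\langle Jy-Jx,z-x\rangle\ge\pi_pd^p$. Since $\|Jy-Jx\|\le2(1+d)^{p-1}$, normalizing gives the first form.
- Suppose that $d=\operatorname{dist}(Fx,Q)>\varepsilon$. Then $\nabla f(x)/d^{p-1}$ is the gradient at $x$ of the convex $1$-Lipschitz function $\operatorname{dist}(F\,\cdot\,,Q)$. Its negative gives the first form.
- Suppose that $d=\|x-Sx\|>\varepsilon$. The right inequality in (1.3) reads $\langle Jz-Jx,Sx-x\rangle\ge\Delta_p(x,Sx)$. With (2.1), this gives the second form.

Choose gauges $\tau$ and $\zeta$ of $\varepsilon$ such that $2\omega(\tau)+2^{p+1}\zeta/\tau\le\gamma/2$. We may assume that $M(\zeta)<\infty$. A maximal separated set $\{u_i\}$ yields a cover of $B$ by at most $M(\zeta)$ cells
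$$B_i=\{z\in B:\nu(z-u_i)\le\zeta\}.$$

Let $Z$ be a random vector in one cell. Put $a=\mathbb EZ$ and $U=Z-a$, so that $\nu(U)\le2\zeta$ and $\mathbb EU=0$. By (2.6), the function $\Phi(x)=\mathbb EG(x,U)$ satisfies $|\Phi|\le2^p\zeta$ on $2B$. For $y\in B$,
$$\tau\langle\nabla\Phi(a),y\rangle\le\Phi(a+\tau y)-\Phi(a)+2\tau\omega(\tau).$$
Since $\nabla\Phi(a)=\mathbb EJZ-Ja$, we obtain
$$\|\mathbb EJZ-J(\mathbb EZ)\|\le\gamma/2.\tag{3.2}$$

The method treats the cells one after another. It starts with $A_0=B_i$. While $A_k\ne\emptyset$, it queries the point $x_k$ of least norm in $\overline{\operatorname{conv}}A_k$. If $x_k$ is not an $\varepsilon$-solution, it lets $A_{k+1}$ consist of those $z\in A_k$ that satisfy the inequality (3.1) just obtained.

Suppose that $A_{k+1}\neq\emptyset$. An inequality of the first form gives $\|x_{k+1}-x_k\|\ge\gamma$. One of the second form gives $\|Jx_{k+1}-Jx_k\|\ge\gamma/2$, by (3.2) and the continuity of $J$. Choose a gauge $\gamma'\le\gamma$ with $\omega(\gamma')<\gamma/2$. In both cases $\|x_{k+1}-x_k\|\ge\gamma'$, and (2.3) gives
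$$\|x_{k+1}\|\ge\|x_k\|+\sigma_X(\gamma').$$
Each cell therefore costs at most $1+1/\sigma_X(\gamma')$ queries. In a cell that meets $\Gamma$, the sets $A_k$ never become empty, so the method succeeds. ∎

*Proof of (ii).* From a large separated set we shall extract many almost $\ell_p$-orthogonal pairs that violate the parallelogram law. A random signed sum of them will then contradict Lemma 2.4.

Choose a gauge $\tau$ of $\varepsilon$ with $4\omega(2\tau)\le\varepsilon/12$. Then
$$|G(x,\tau u)-\tau\langle Jx,u\rangle|\le\tau\varepsilon/12\qquad(x,u\in2B).\tag{3.3}$$
Put
$$\beta=\frac{\tau\varepsilon}4,\qquad\eta_1=\frac{\beta}{100\cdot32^p},\qquad\delta_1=\psi(\eta_1),\qquad\Lambda_1=\frac{L(\delta_1)}{\delta_1}.$$
Our gauge will satisfy $\varphi(\varepsilon)\le\delta_1$, so $\Lambda_1<\infty$. Let $m=2^k$ be the least power of two such that
$$m^{1/p}\ge4096\,p\,\Lambda_1/\delta_1^2,\tag{3.4}$$
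and put
$$\eta_2=\frac{\eta_1}k,\quad\delta_2=\psi(\eta_2),\quad\Lambda_2=\frac{L(\delta_2)}{\delta_2},\quad\delta_0=\frac{\delta_2}{4m},\quad\sigma=\sigma_X(\delta_0),\quad t=\Lambda_2+10m .$$
We claim that
$$\log M(\varepsilon)\le6t/\sigma^3.\tag{3.5}$$
Suppose that (3.5) fails. In particular, $t<\infty$.

**Step 1: a null pair that violates the parallelogram law.** Take the uniform distribution on a finite subset of $B$ that has more than $e^{6t/\sigma^3}$ points and pairwise $\nu$-distances greater than $\varepsilon$. Apply Lemma 2.2 with parameters $(\delta_0,5t/\sigma^2)$, and let $b$ be the resulting centre. The resulting event has at least two points. At most one of them is within $\nu$-distance $\varepsilon/2$ of $b$, and we discard it.

Subtracting $b$, we obtain a $(\delta_0,5t/\sigma^2-1)$-null vector $U_0\in2B$ with $\nu(U_0)>\varepsilon/2$ everywhere. Since $\mathcal D=-\mathcal D$, there are random vectors $V_0,W_0\in B$ with
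$$\langle J(V_0+W_0)-JV_0-JW_0,U_0\rangle>\varepsilon/2 .$$
Put $U=\tau U_0$. By (3.3), $T(V_0,W_0,U)\ge\beta$.

Apply Lemma 2.2 to $V_0$ with parameters $(\delta_0,2t/\sigma)$, and then to $W_0$ with parameters $(\delta_0,t)$, conditioning each time. The two events have successive probabilities at least $e^{-2t/\sigma^2}$ and $e^{-t/\sigma}$. After this, $V_0=x+V$ and $W_0=y+W$ with fixed $x,y\in B$, and $U,V,W\in2B$ are all $(\delta_0,t)$-null.

We have the identity
$$G(x+V,U)-G(V,U)=G(x,V+U)-G(x,V),$$
and its analogues for $y+W$ and $x+y+V+W$. Hence $T(V_0,W_0,U)-T(V,W,U)$ is a signed sum of six terms $G(x',Y')$, where $x'\in2B$ is fixed and $Y'\in6B$ is $(\delta_2,t-2)$-null. By Lemma 2.4, with probability at least $1-6e^{2-10m}\ge\frac12$,
$$T(V,W,U)\ge\beta-6^{p+1}\eta_2\ge\beta/2.$$

On this event, (2.5) shows that $|P|\ge\beta/5$ at one of the pairs
$$(V+W,U),\quad(V+U,W),\quad(V,W-U),\quad(W,U).$$
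Condition on an event of probability at least $1/16$ on which the choice of pair and the sign of $P$ are constant. We obtain $(2\delta_0,t-4)$-null vectors $Y,Z\in4B$ such that
$$P(Y,Z)\text{ has constant sign and }|P(Y,Z)|\ge\beta/5.\tag{3.6}$$

**Step 2: almost orthogonal copies.** Let $(Y_j,Z_j)$, $1\le j\le m$, be independent copies of $(Y,Z)$. For coefficients $\lambda_j,\mu_j\in\{-1,0,1\}$ and $I\subset\{1,\dots,m\}$, write
$$v_j=\lambda_jY_j+\mu_jZ_j,\qquad v_I=\sum_{j\in I}v_j,\qquad\varrho_i=16\cdot2^{i/p}.$$
Each $v_I$ is $(\delta_2,\,t-4-\log2m)$-null. If $I$ and $I'$ are disjoint, then $v_I$ and $v_{I'}$ are independent. Lemma 2.4, applied conditionally on $v_I$, shows that the implication
$$\|v_I\|,\|v_{I'}\|\le\varrho_i\quad\Longrightarrow\quad|G(v_I,v_{I'})|\le2^i16^p\eta_2\tag{3.7}$$
fails with probability at most $2me^{4-10m}$.

There are at most $9^m3^mk$ choices of the coefficients, the disjoint sets and the index $0\le i<k$. Since $27^mk\cdot2me^{4-10m}<1$, some outcome satisfies (3.7) for all these choices. Fix such an outcome.

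We show by induction on $i\le k$ that $|I|\le2^i$ implies
$$\Big|h(v_I)-\sum_{j\in I}h(v_j)\Big|\le i\,2^i16^p\eta_2\qquad\text{and}\qquad\|v_I\|\le\varrho_i.\tag{3.8}$$
The first inequality implies the second, because $\|v_j\|\le8$ and $pk\eta_2\le\frac12$. The first is trivial for $i=0$. To pass from $i$ to $i+1$, split $I$ into two sets of size at most $2^i$ and use (3.7). The total error is at most $(2i+1)2^i16^p\eta_2$, as required.

**Step 3: the contradiction.** Let $\xi_1,\dots,\xi_m$ be independent uniform signs, and put
$$a=m^{-1/p}\sum_jY_j,\qquad H=m^{-1/p}\sum_j\xi_jZ_j .$$
By (3.8), $a$ and $H$ lie in $16B$. Applying (3.8) to the three sums that define $a+H$, $a$ and $H$, and then (3.6), we get
$$|\mathbb EG(a,H)|\ge\frac1{2m}\Big|\sum_jP(Y_j,Z_j)\Big|-3\cdot16^p\eta_1\ge\frac\beta{20}.\tag{3.9}$$

Let $\|w\|\le1$, and arrange the numbers $|\langle w,Z_j\rangle|$ as $d_1\ge\dots\ge d_m$. Apply (3.8) to the $j$ largest, with matching signs. Since $p\geq2$, this gives $jd_j\le16(2j)^{1/p}\le32\sqrt j$. Hence
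$$m^{-2/p}\sum_jd_j^2\le1024\,m^{-2/p}(1+\log m)\le1024\,p\,m^{-1/p}.$$
By Hoeffding's inequality and (3.4), $H$ is $(\delta_1,2\Lambda_1)$-null. We always have $|G(a,H)|\le32^p$, and $e^{-\Lambda_1}\le\delta_1\le\eta_1$. Lemma 2.4 with $\varrho=16$ therefore gives
$$|\mathbb EG(a,H)|\le16^p\eta_1+32^pe^{-\Lambda_1}\le\beta/50 .$$
This contradicts (3.9) and proves (3.5).

**Step 4: choice of the gauge.** By the minimality of $m$, we have $m=O(\Lambda_1^{3p})$. Also $\Lambda_1\le\Lambda_2$, $1/\delta_2\le\Lambda_2$ and $\sigma=c_p\delta_0^{p+1}/2$. Thus there are $\kappa=\kappa(p)\ge1$ and $K_0\geq1$, the latter depending only on the data, such that
$$\log M(\varepsilon)\le K_0\Lambda_2^\kappa,\qquad k\le K_0\log\Lambda_1\le K_0\,\delta_1^{-1}\log L(\delta_1).$$
Regard $\eta_1$ and $\delta_1$ as gauges, and define
$$\varphi(s)=K_0^{-1}\,\psi\big(s\,\eta_1(s)\,\delta_1(s)/K_0\big).$$
Then $\varphi\le\delta_1$. The number $\varepsilon'=\varepsilon/\log L(\varphi(\varepsilon))$ is at most $\varepsilon$ and at most $1/\log L(\delta_1(\varepsilon))$. Consequently $\eta_2\ge\varepsilon'\eta_1(\varepsilon')\delta_1(\varepsilon')/K_0$, and so $\delta=\varphi(\varepsilon')\le\delta_2/K_0$. We conclude that
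$$(L(\delta)/\delta)^\kappa\ge K_0\Lambda_2^\kappa\ge\log M(\varepsilon).\qquad∎$$

**Corollary 3.2.** *Let $X$ be an infinite-dimensional, $p$-uniformly convex and uniformly smooth real Banach space. The following are equivalent.*

*(a) $N(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(b) $R(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(c) The set $\mathcal D$ in (1.4) is relatively compact in $X^*$.*

*(d) $p=2$, and for every bounded sequence $\{x_n\}$ and every weakly null sequence $\{y_n\}$,*
$$\|x_n+y_n\|^2+\|x_n-y_n\|^2-2\|x_n\|^2-2\|y_n\|^2\to0 .$$

*Proof.* By Theorem 3.1, each of (a) and (b) holds exactly when $M(\varepsilon)<\infty$ for all $\varepsilon$. This says that the operator $u\mapsto(\langle d,u\rangle)_{d\in\mathcal D}$ from $X$ to $\ell_\infty(\mathcal D)$ is compact. By Schauder's theorem, this is equivalent to (c). By reflexivity, it is also equivalent to
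$$y_n\rightharpoonup0\quad\Longrightarrow\quad\nu(y_n)\to0.\tag{3.10}$$

Assume (3.10). Taking $x=y=u/\|u\|$ in (1.4) gives $\nu(u)\ge(2^{p-1}-2)\|u\|$. Since $X$ contains a weakly null sequence of unit vectors, $p=2$. By (2.6), $|P(x,y)|\le4\nu(y)$ for $x,y\in2B$, and (d) follows by scaling.

Conversely, assume (d). Let $\{x_n\}$ be bounded and $y_n\rightharpoonup0$. Since $p=2$,
$$G(x,(i+1)u)-2G(x,iu)+G(x,(i-1)u)=P(x+iu,u),\qquad G(x,0)=0.$$
Fix $j\in\mathbb N$ and take $u=y_n/j$. By induction on $i$, we get $G(x_n,iy_n/j)-iG(x_n,y_n/j)\to0$ as $n\to\infty$. For $i=j^2$, homogeneity turns this into
$$jG(x_n/j,y_n)-jG(x_n,y_n/j)\to0 .$$
As $j\to\infty$, the two terms tend to $\langle Jy_n,x_n\rangle$ and $\langle Jx_n,y_n\rangle$, uniformly in $n$. Since $\{x_n\}$ was arbitrary,
$$\sup_{x\in2B}|\langle Jx,y_n\rangle-\langle Jy_n,x\rangle|\to0.$$
The second pairing is additive in $x$, so $\nu(y_n)\to0$. ∎

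**Remark 3.3.** The left inequality in (1.3) reads $\langle JSx-Jx,z-x\rangle\ge\Delta_p(Sx,x)$. It gives an inequality of the first form in (3.1), exactly as $\Pi_C$ does. For the left class, the method in the proof of (i) thus works with the single cell $B$, and $1/\varphi(\varepsilon)$ queries suffice in every space considered here. This is the usual shrinking projection argument.

## 4 Examples

**Example 4.1** (the scheme (1.2) can stall). Let $X=X_2=\ell_4^2$ and $p=4$, so that $J(s,t)=(s^3,t^3)$. Take $F=I$ and $Q=X$. As usual, the gradient step is zero where $f$ vanishes. Let
$$S(s,t)=\frac{s+8t}{17}\,(1,2),\qquad C=\{(s,t):512s-t=4097\}.$$
Then $S=S_D$ for $D=\mathbb R(1,8)$, so $S$ satisfies the definition printed in [19]. Moreover $\Gamma=\{\frac{4097}{510}(1,2)\}$.

The point $a=(8,-1)$ satisfies $Sa=0$ and $C=\{x:\langle Ja,x-a\rangle=0\}$. By (2.2), $\Pi_CJ^{-1}(\lambda Ja)=a$ for every real $\lambda$. If $v=x_0=x_1=a$, then (1.2) gives $x_n=a\notin\Gamma$ for all $n$, whatever the parameters are.

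**Example 4.2** (exponential cost). Let $1<r<\infty$ and $r'=r/(r-1)$, and suppose that $p\ne r'$ and that $X$ contains $\ell_r^n$ isometrically. We show that
$$R(\varepsilon_0)\ge e^{cn}\qquad(n\ge n_0),\tag{4.1}$$
where $\varepsilon_0,c>0$ and $n_0$ depend only on $r$ and the data.

Identify $\ell_r^n$ with $L_r$ of the uniform probability on $n$ points. Let $x=(1,\dots,1)$, and let $Y$ have independent uniform signs as coordinates. As $n\to\infty$, $G(x,Y)$ tends in probability to $(2^{p/r'}-2)/p\ne0$. Fix $\eta\in(0,\frac12]$ smaller than the absolute value of this limit, and put $\varepsilon_0=\psi(\eta)$.

Let $\|w\|_{L_{r'}}\le1$, and choose $\lambda$ with $\lambda^{1-r'}=\varepsilon_0/2$. The coordinates with $|w_j|>\lambda$ contribute at most $\varepsilon_0/2$ to $\langle w,Y\rangle$. Hoeffding's inequality for the other coordinates shows that $Y$ is $(\varepsilon_0,t)$-null with $t=n\varepsilon_0^2/(8\lambda^2)$. For large $n$, Lemma 2.4 gives $\frac12\le e^{L(\varepsilon_0)/\varepsilon_0-t}$, and (4.1) follows.

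For $X=\ell_r^n$, the inequality $\nu\le2^p\|\cdot\|$ and a volume estimate give $M(\varepsilon)\le(1+2^{p+1}/\varepsilon)^n$. Hence, for $r\ne2$, $p=\max\{r,2\}$ and each fixed $\varepsilon\le\varepsilon_0$, both $\log R(\varepsilon)$ and $\log N(\varepsilon)$ have exact order $n$.

For the same exponents, $R(\varepsilon_0)=\infty$ in $\ell_r$ and in $L_r[0,1]$. This also holds in an infinite-dimensional Hilbert space when $p>2$.

**Example 4.3** (polynomial cost). Equip $\mathbb R^n$ with the norm given by $\|x\|^2=\|x\|_2^2+\|x\|_4^2$, and let $p=2$. This space is $2$-uniformly convex and $2$-uniformly smooth, with constants independent of $n$.

The Euclidean part of $J$ is linear, so $\nu(u)\le4\|u\|_4$. Keeping the $k$ largest coordinates of $u\in B$ changes it by at most $k^{-1/4}$ in $\ell_4$. It follows that $M(\varepsilon)$ is bounded by a power of $n$ for fixed $\varepsilon$ and $n\geq2$.

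For a lower bound, take $x=e_1$ and $Y$ uniform on $\{e_2,\dots,e_n\}$. Then $|G(x,Y)|=1-2^{-1/2}>\frac14$. A functional of norm at most one has Euclidean norm at most $\sqrt2$, so $Y$ is $(\delta,\log(\delta^2(n-1)/2))$-null for every $\delta$. Lemma 2.4 with $\varrho=2$ and $\eta=\frac1{16}$, together with Theorem 3.1(i), gives
$$n^{c}\le R(\varepsilon)\le N(\varepsilon)\le n^{K(\varepsilon)}$$
for each fixed small $\varepsilon$ and all large $n$, with an absolute constant $c>0$.

**Example 4.4** (finite but arbitrarily large cost). Fix $r_k\in[\frac32,2)$ with $r_k\to2$, and let
$$X=\Big(\sum_k\ell_{r_k}^{\,n_k}\Big)_{\ell_2},\qquad p=2.$$
This is a subspace of $(\sum_k\ell_{r_k})_{\ell_2}$. The latter space is $2$-uniformly convex, because $\Delta_2(x,y)\ge\frac{r-1}2\|x-y\|^2$ in $\ell_r$ for $1<r\le2$ [1]. It is uniformly smooth, because its dual is an $\ell_2$-sum of spaces with a common modulus of convexity and is therefore uniformly convex [6]. So the data of $X$ can be chosen independently of $\{n_k\}$.

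The Jordan–von Neumann constant of $\ell_{r_k}$ is $2^{2/r_k-1}$ [5], which tends to $1$. A weakly null sequence in $X$ tends to zero in norm on each block. Hence condition (d) holds, and $N(\varepsilon)<\infty$ for all $\varepsilon$.

By (4.1), there are $\varepsilon_k\downarrow0$ and $a_k>0$, independent of $\{n_k\}$, such that $R(\varepsilon_k)\ge e^{a_kn_k}$ whenever $n_k$ is large enough. Given any nonincreasing function $g:(0,1)\to(0,\infty)$, choose $n_k$ so large that also $e^{a_kn_k}\ge g(\varepsilon_{k+1})$. Then
$$g(\varepsilon)\le R(\varepsilon)\le N(\varepsilon)<\infty\qquad(0<\varepsilon\le\varepsilon_1).$$
If moreover $n_k^{1/r_k-1/2}\to\infty$, then $X$ is not isomorphic to a Hilbert space.

## 5 Conclusion

For right Bregman strongly nonexpansive mappings, the cost of approximately solving (1.1) is controlled by the metric entropy of the seminorm $\nu$. In infinite dimensions, no method using the evaluations of (1.2) has a guaranteed residual rate unless $p=2$ and the parallelogram law holds asymptotically. Under that condition such a method exists, although its rate can be arbitrarily slow.

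The upper bound counts queries only and says nothing about the work between them. We have not determined the best exponent $\kappa$ in Theorem 3.1(ii), nor whether the iterated logarithm there can be removed.
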